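\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\EOS}{\mathtt{[EOS]}}
\newcommand{\rdc}{\mathtt{read}}
\newcommand{\lfc}{\mathtt{left}}
\newcommand{\rtc}{\mathtt{right}}
\newcommand{\wrc}[1]{\mathtt{write}_{#1}}
\newcommand{\outc}[1]{\mathtt{out}_{#1}}
\newcommand{\rec}[1]{\langle #1\rangle}

\title{How Simple Can a Turing-Complete\\ Tool-Using Recurrence Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-precision recurrent model becomes Turing complete once it can call a
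read/write tape. Zubi\'c, Li, Wang and Scaramuzza proved this for one-layer
selective affine state-space models (SSMs), in dimension $O(|Q||\Gamma|)$ for a
machine with states $Q$ and tape alphabet $\Gamma$. A second construction, built
on a universal machine, gave $O(\log|Q|)$ recurrent bits for three tape symbols.
We obtain both results from one short argument. The hidden state is a shift
register holding the latest observations, and the controller remembers a machine
state by writing its name to one tape cell, letter by letter, and reading each
letter back. This takes $O(\log|Q|+\log|\Gamma|)$ binary coordinates and needs
neither a universal machine nor selectivity. We also give a one-paragraph proof
of their companion lower bound: without a tape, a $B$-state transition map can
require total affine dimension $B-1$.
\end{abstract}

\noindent\textbf{Keywords:} state-space models; tool use; Turing completeness;
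shift registers; affine realization

\section{Introduction}\label{sec:intro}

A recurrent model with boundedly many bits is a finite automaton, and a finite
automaton with a tape is a Turing machine. For SSMs there is a further obstacle:
the state update must be affine, whereas a transition table is arbitrary. The
main theorem of \citet{zubic2026tool} overcomes this obstacle. It says that a tape
tool gives Turing completeness, and it comes in three forms: for finite-state
controllers (their Theorem~7), for one-layer selective SSMs (Theorem~13), and for
such SSMs with logarithmic recurrent memory (Theorem~15). Their proofs build a
finite control into the transition matrices. We ask:
\begin{center}
\emph{How much of the simulation does the recurrence itself have to perform?}
\end{center}
It only has to remember what the tool said recently.

\paragraph{Our model.}
We keep the model and resource conventions of \citet{zubic2026tool}. In
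particular, there are no thought tokens, and the update sees only the tool's
answer, not the action that caused it.

\paragraph{Contributions.}
Table~\ref{tab:summary} compares our proofs with the original ones, which are the
simplest we know of for this model. No proof below relies on a cited result.
\begin{enumerate}[leftmargin=2em]
\item \textbf{One construction for Turing completeness and logarithmic memory.}
Theorem~\ref{thm:main} alone implies their Theorems~13 and~15 and the bit bound of
their Theorem~7. It is also stronger: the dimension is logarithmic for every tape
alphabet, and a single transition matrix suffices. The $O(|Q||\Gamma|)$ state
count of their Theorem~7 and the one-hot form are recovered in
Proposition~\ref{prop:onehot}. That part is the textbook argument, merely
condensed.
\item \textbf{Direct realization from one affine relation.}
Theorem~\ref{thm:direct} reproves their Theorem~16. A different hard automaton
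removes both the classification of congruences and the nilpotency argument.
\end{enumerate}

\paragraph{Roadmap.}
After reviewing earlier work, we fix the model in Section~\ref{sec:model} and
write a Turing machine as a one-line loop in Section~\ref{sec:loop}.
Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:direct}
treats direct realization.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the proofs. Theorem numbers in the first column refer to
\citet{zubic2026tool}.}\label{tab:summary}
\begin{tabular}{@{}p{0.25\textwidth}p{0.43\textwidth}p{0.25\textwidth}@{}}
\toprule
Statement & Original proof & Proof here\\
\midrule
SSM Turing completeness (Thm.~13) &
finite controller with four modes; one-hot realization &
shift register (Sec.~\ref{sec:main})\\[3pt]
$O(\log B)$ recurrent bits (Thm.~15) &
three-symbol universal machine; self-delimiting program code; tape preprocessor;
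input scanner; counter and flag; one-hot realization &
the same shift register\\[3pt]
Dimension $B-1$ without a tape (Thm.~16) &
classification of congruences; first injective layer; nilpotent orbit &
first nonconstant layer; one affine relation (Sec.~\ref{sec:direct})\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Tool use and thought tokens.}
Besides \citet{zubic2026tool}, the closest work is that of \citet{malach2025}.
They simulate a Turing machine with a tape tool and record its control state in
thought tokens, allowing arbitrary finite-state updates. \citet{zubic2026ssm}
show that thought tokens interleaved with the input let an affine SSM simulate
general streaming algorithms. We use the same principle of sending the state out
and receiving it back. What we add is that a write followed by a read can replace
a thought token, and that the tape's acknowledgements provide the punctuation a
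plain shift register needs.

\paragraph{Short memory with feedback.}
The power of a short memory combined with a nonlinear readout and feedback is
known from NARX networks, which keep a window of past outputs
\citep{siegelmann1997}, and from \citet{maass2007}. Passing control information
through tape symbols goes back to \citet{shannon1956}. Shift matrices appear as
SSM layers in \citet{fu2023}. The one-hot representation of automata is
classical; see \citet{merrill2024} for its use with SSMs.

\paragraph{Affine realization of automata.}
Our lower bound keeps two ideas of \citet{zubic2026tool}: one input letter acts as
a cycle, and one examines the first layer that distinguishes any states.
Algebraically, the rest shows that a certain augmentation module is simple. This
property has been studied in general by \citet{shahzamanian2018}, and for
automata with a cyclic letter by \citet{venturi2025}. We claim no new fact about
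such modules, only a convenient choice of example.

\section{An affine controller with a tape}\label{sec:model}

Let $\Gamma$ be a tape alphabet with $|\Gamma|\ge3$, and let
$\Omega=\Gamma\cup\{\bot\}$ with $\bot\notin\Gamma$.

\begin{definition}[Tape interface]
The tape initially holds the input, padded with blanks, with the head on the first
input cell. The action $\rdc$ returns the scanned symbol. The actions
$\wrc{\gamma}$ ($\gamma\in\Gamma$), $\lfc$ and $\rtc$ have their usual effects,
and $\outc{\gamma}$ appends $\gamma$ to the output; each of these returns $\bot$.
The \emph{terminal} actions $\mathtt{halt}$, $\mathtt{accept}$ and
$\mathtt{reject}$ end the run.
\end{definition}

\begin{definition}[Controllers]
A \emph{finite-state controller} has a finite state set $S$, an initial state, a
readout $\rho$ from states to actions, and an update $S\times\Omega\to S$. It
repeatedly performs the action given by $\rho$ and updates on the observation
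returned. It is a \emph{binary affine controller of dimension $d$} if
$S\subseteq\bits^d$ and the update on $\omega$ is
$h\mapsto A_\omega h+b_\omega$, computed exactly over $\mathbb R$.
\end{definition}

A binary affine controller with $\bits$ coefficients is a one-layer
finite-precision selective affine SSM controller in the sense of
\citet[Definition~11]{zubic2026tool}. Their general controllers may also scan the
input before acting. Ours ignore that phase, since the input is on the tape.

We treat both of their conventions for a deterministic single-tape machine $T$
with state set $Q$ and initial state $q_0$.
\begin{itemize}[leftmargin=2em]
\item A \emph{transducer} has cells $0,1,2,\dots$ and input starting in cell $1$.
For both machine and tool, cell $0$ holds a marker that cannot be overwritten, and
moving left there has no effect. If $T$ enters a halting state, its head is on
cell $1$, where the word $y\,\EOS$ begins. The output $y$ is a word over the input
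alphabet $\Sigma$, and $\EOS\notin\Sigma$.
\item An \emph{acceptor} has a two-way infinite tape with all cells writable. An
entry of its transition table may accept or reject instead of making a step.
\end{itemize}
A controller \emph{simulates} $T$ if, on every input, it runs forever when $T$
does, and otherwise stops with the same output $y\,\EOS$ or the same verdict.

\paragraph{Resource accounting.}
A binary affine controller of dimension $d$ uses $d$ recurrent bits. As in the
original theorems, the readout is an arbitrary fixed function, and neither the
readout nor the tape counts as recurrent memory. Remark~\ref{rem:cost} reports
these other costs.

\section{A Turing machine is a one-line loop}\label{sec:loop}

To each $(q,\gamma)\in Q\times\Gamma$ assign two actions and a next state:
\[
R(q,\gamma)=
\begin{cases}
(\wrc{\gamma'},\ \mu,\ q') & \text{if $T$ writes $\gamma'$, makes the move $\mu$
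and enters $q'$},\\
(v,\ v,\ q) & \text{if $T$ gives the verdict }
v\in\{\mathtt{accept},\mathtt{reject}\},\\
(\outc{\gamma},\ \rtc,\ q) & \text{if $q$ is a halting state and }
\gamma\in\Sigma,\\
(\outc{\EOS},\ \mathtt{halt},\ q) & \text{if $q$ is a halting state and }
\gamma\notin\Sigma.
\end{cases}
\]
For a step that does not move the head, let $\mu$ repeat the write. Starting from
$q=q_0$, run
\begin{equation}\label{eq:loop}
\textbf{repeat:}\qquad \gamma\gets\rdc;\qquad (a,b,q')\gets R(q,\gamma);\qquad
\text{do }a;\qquad \text{do }b;\qquad q\gets q'.
\end{equation}
This loop simulates $T$. Until $T$ halts, each iteration is one step of $T$. Once
a transducer has halted, the remaining iterations print $y\,\EOS$ and stop. Note
that $a$ and $b$ return $\bot$ unless they are terminal.

\begin{proposition}[State count and one-hot form]\label{prop:onehot}
$T$ is simulated by a finite-state controller with $n\le|Q|(2|\Gamma|+1)$ states.
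It can be taken to be a binary affine controller of dimension $n$ with one-hot
states, $\bits$ matrices and zero biases.
\end{proposition}

\begin{proof}
Take as states the elements of $Q$, the triples $(a,b,q')$ occurring as values of
$R$, and their tails $(b,q')$. A state $q$ performs $\rdc$ and passes to
$R(q,\gamma)$ on observing $\gamma$; on $\bot$, which cannot occur, it stays put.
A triple or pair performs its first entry and deletes it. This executes
\eqref{eq:loop}. Now identify the states with the standard basis of $\mathbb R^n$
and extend each update linearly.
\end{proof}

The next section does not use this proposition.

\section{A shift register with a tape is Turing complete}\label{sec:main}

\begin{theorem}[Turing completeness in logarithmic dimension]\label{thm:main}
Let $T$ be a transducer or an acceptor, and put
$k=\lceil\log_{|\Gamma|}|Q|\rceil$ and $r=\lceil\log_2(|\Gamma|+1)\rceil$. Then
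$T$ is simulated by a binary affine controller of dimension
\[
d=(4k+10)\,r\le 8\log_2|Q|+28\log_2|\Gamma|
\]
with update $h\mapsto Nh+b_\omega$, where $N$ does not depend on $\omega$ and all
entries of $N$ and $b_\omega$ lie in $\bits$. In dimension $d+1$ one can instead
have $\bits$ matrices $A_\omega$ and zero biases.
\end{theorem}

\begin{proof}
\emph{The recurrence.}
Fix an injection $\beta:\Omega\to\bits^r$. The hidden state is the \emph{window}
of the last $m=4k+10$ observations, each encoded by $\beta$:
\[
(h_1,\dots,h_m)\longmapsto(h_2,\dots,h_m,0)+(0,\dots,0,\beta(\omega))
=Nh+b_\omega .
\]
The bound on $d=mr$ follows from $k\le\log_{|\Gamma|}|Q|+1$ and
$r\le2\log_2|\Gamma|$. For zero biases, append a coordinate equal to $1$ and use
$A_\omega=\left(\begin{smallmatrix}N&b_\omega\\0&1\end{smallmatrix}\right)$.

\emph{The round.}
Give the states in $Q$ distinct names in $\Gamma^k$. For a state $q$ with name
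$c_1\cdots c_k$, put
\[
\rec{q}=\bot c_1\,\bot c_2\cdots\bot c_k\,\bot^4 .
\]
We carry out an iteration of \eqref{eq:loop} by the following round, in which
$R(q,\gamma)=(a,b,q')$ and $c'_1\cdots c'_k$ is the name of $q'$:
\begin{equation}\label{eq:round}
\setlength{\arraycolsep}{3pt}
\begin{array}{l|ccc|ccccc|cccc}
\text{action} & \rdc & \rtc & \rdc & \wrc{c'_1} & \rdc & \cdots & \wrc{c'_k} &
\rdc & \wrc{\sigma} & \lfc & a & b\\
\text{observation} & \gamma & \bot & \sigma & \bot & c'_1 & \cdots & \bot &
c'_k & \bot & \bot & \bot & \bot
\end{array}
\end{equation}
The round borrows the cell to the right of the head, which is always writable,
then restores its symbol $\sigma$ and returns. Its net effect is therefore that of
$a$ and $b$, as in \eqref{eq:loop}. Its observations spell
$\gamma\bot\sigma\rec{q'}$, unless a terminal action ends the run first.

\emph{The readout.}
Say that a window is \emph{at $(q,u)$} if it ends in $\rec{q}u$, where $u$ is a
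proper prefix of the observation row of \eqref{eq:round} for this $q$ and some
$\gamma,\sigma\in\Gamma$. Such a $u$ neither begins with $\bot$ nor contains
$\bot^4$, so the rightmost $\bot^4$ in the window is the end of $\rec{q}$. Hence
the window determines $q$ and $u$. Let $\rho$ return action number $|u|+1$ of
\eqref{eq:round}. This is well defined: the first three actions are fixed, and the
later ones depend only on $q$, $\gamma=u_1$ and $\sigma=u_3$. On all other hidden
states define $\rho$ arbitrarily.

Start with any window ending in $\rec{q_0}$. From a window at $(q,u)$ the
controller performs the next action of the round, and the answer is appended to
$u$. Nothing needed leaves the window, because
$|\rec{q}u|\le(2k+4)+(2k+6)=m$. When the round is complete, the window ends in
$\rec{q'}$, so the round for $q'$ begins with $u$ empty. By induction the
controller executes \eqref{eq:loop}, and so it simulates $T$.
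\end{proof}

Since $d+1=O(|Q||\Gamma|)$, the transducer case contains Theorem~13 of
\citet{zubic2026tool}. The acceptor case gives their Theorem~15 with an explicit
constant.

\begin{corollary}[Three-symbol machines]
For $B\ge1$, every language recognized by a machine with at most $B$ states and
tape alphabet $\{0,1,\sqcup\}$ is recognized by a one-layer affine controller with
the same tape and at most $8\lceil\log_3B\rceil+20\le36\log_2(B+1)$ recurrent
bits.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main} we have $r=2$ and $k\le\lceil\log_3B\rceil$.
\end{proof}

\begin{remark}[Costs outside recurrent memory]\label{rem:cost}
A step of $T$ takes at most $2k+7$ interactions, against three in
Proposition~\ref{prop:onehot}. The controller visits at most one more tape cell
than \eqref{eq:loop}, and no program is stored on the tape. The readout is a fixed
parsing rule followed by one lookup in $R$. For $B$ states and three symbols it
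thus has a description of $O(B\log(B+1))$ bits, as in the original logarithmic
construction. Written out as a flat table over all windows, it would have size
polynomial in $B$.
\end{remark}

\begin{remark}[The separation from finite-state tools]
The other half of the separation in \citet{zubic2026tool} rests on two classical
arguments, which we recall unchanged. If a tool has finite memory $M$, a finite
interface and a finite-state initialization, then one controller on $S\times M$
tracks both parties and treats commands as silent steps. Also, a controller
without tools that tests $u=v$ on inputs $u\#v$ with $u,v\in\bits^n$ needs $2^n$
states, since two words $u\ne u'$ leading to the same state would give the same
answer on $u\#u$ and $u'\#u$. With the tape, Theorem~\ref{thm:main} gives one
controller that tests equality for all $n$.
\end{remark}

\section{Without a tape, the dimension is exactly $B-1$}\label{sec:direct}

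We now remove the tool and require one recurrent update per transition. Fix a
field $\mathbb K$ and write $[B]=\{0,\dots,B-1\}$.

\begin{definition}[Triangular realization]
An $L$-layer realization of $f:[B]\times\bits\to[B]$ consists of an injection
$e=(e_1,\dots,e_L):[B]\to\prod_\ell\mathbb K^{d_\ell}$, with $d_\ell\ge0$, and maps
$\Phi_0,\Phi_1$ of the form
\[
\Phi_a(h)_\ell=A_{\ell,a}(h_1,\dots,h_{\ell-1})\,h_\ell
+b_{\ell,a}(h_1,\dots,h_{\ell-1}),
\]
such that $\Phi_a(e(i))=e(f(i,a))$ for all $i$ and $a$. The dependence on lower
layers is unrestricted. Let $D_L(B)$ be the least $D$ such that every $f$ has an
$L$-layer realization with $\sum_\ell d_\ell\le D$.
\end{definition}

\begin{theorem}[Direct realization]\label{thm:direct}
$D_L(B)=B-1$ for all $B\ge2$ and $L\ge1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
As in the original proof, use one layer and encode the states by the origin and
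the standard basis of $\mathbb K^{B-1}$. Every map on these points extends to an
affine map.

\emph{Lower bound.}
Consider any realization of
\[
f(i,0)=\min(i,1),\qquad f(i,1)=(i+1)\bmod B .
\]
Let $\ell$ be the first layer with $e_\ell$ nonconstant, and put $x_i=e_\ell(i)$,
with indices modulo $B$. The lower layers are constant, so the letters $0$ and $1$
act on the $x_i$ by fixed affine maps $P$ and $C$:
\[
P(x_0)=x_0,\qquad P(x_i)=x_1\quad(i\ne0),\qquad C(x_i)=x_{i+1}.
\]
We have $x_0\ne x_1$, since otherwise iterating $C$ would make all the $x_i$
equal. If $d_\ell<B-1$, the $B$ vectors $(x_i,1)$ are linearly dependent, so
\[
\sum_i\alpha_ix_i=0,\qquad \sum_i\alpha_i=0,\qquad
\alpha_j\ne0\ \text{ for some }j .
\]
Affine maps preserve such a relation. The map $P\circ C^{B-j}$ sends $x_j$ to
$x_0$ and each $x_i$ with $i\ne j$ to $x_1$. Applying it gives
$\alpha_j(x_0-x_1)=0$, a contradiction.
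\end{proof}

The upper bound uses binary states and coefficients in $\{0,\pm1\}$. The
worst-case memory is therefore $\Theta(B)$ bits at any fixed precision, and
exactly $B-1$ bits over $\mathbb F_2$.

\section{Discussion and Conclusion}\label{sec:conclusion}

The tape plays two roles. It provides unbounded storage, and it carries the result
of the nonlinear readout back into the affine recurrence. The second role needs
only one cell at a time, and it accounts for the gap between the logarithmic
dimension of Theorem~\ref{thm:main} and the linear dimension of
Theorem~\ref{thm:direct}. Once it is used, the recurrence depends on the simulated
machine only through $|Q|$ and $\Gamma$. In particular, the selectivity on which
the original construction relies is not needed for Turing completeness.

Like the theorems it reproves, our simulation assumes an exact tool and an
unrestricted finite readout. It says nothing about learning such a readout, and we
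leave open how the dimension changes when the readout is restricted, for example
to a linear classifier.

\end{document}
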